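\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\title{Dimension-independent Galerkin rates and a sharp chaos-degree threshold for a class of non-Gaussian stochastic elliptic boundary value problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

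\begin{document}
\maketitle

\begin{abstract}
Nouy and Soize proved convergence, without a rate, of Galerkin approximations for elliptic problems with non-Gaussian positive-definite matrix-valued coefficients. We obtain rates for their square type representation, under an analyticity condition satisfied by Soize's model, and for their exponential type representation with commuting matrices. The Karhunen--Lo\`eve variables are orthonormal polynomials of degree at most $q$ in a Gaussian germ and may be dependent. The amplitudes of the expansion are bounded in the supremum norm by a nonincreasing summable sequence $(b_i)$. If $(b_i)\in\ell^p$ with $p\le 2/(q+1)$, we construct Galerkin spaces spanned by $M$ elementary tensors for which the energy error is $O(M^{-(1/p-1/2)})$. This exponent is optimal. The constant depends neither on the stochastic dimension nor on the chaos coefficients, which range over a Stiefel manifold. We also prove that an algebraic rate holds for all these models if and only if $b_i=O(i^{-(q+1)/2})$. When this condition fails, there is a one-dimensional problem for which no approximation of rank $M$ converges algebraically.
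\end{abstract}

\subsection*{Notations}
\noindent Matrices are written between brackets, and $\|\cdot\|_F$ is the Frobenius norm.\\
$\|A\|_\infty$: essential supremum of $\|A(\bx)\|_F$ for a matrix-valued function $[A]$.\\
$E$, $\PP$: expectation and probability.\\
$\bXi=(\Xi_0,\Xi_1,\ldots)$: independent standard Gaussian variables.\\
$H_\ell$: normalized Hermite polynomial of degree $\ell$.\\
$\bk$: finitely supported multi-index, with $|\bk|=\sum k_i$, $\bk!=\prod k_i!$ and $\zeta^\bk=\prod\zeta_i^{k_i}$.\\
$(\ell)_j$: the product $\ell(\ell-1)\cdots(\ell-j+1)$.\\
$c$, $C$: positive constants whose values may change from line to line.

\section{Introduction}

To identify a random coefficient from observations, one has to solve a stochastic boundary value problem for many candidate probability laws. Nouy and Soize \cite{NS} introduced for this purpose a class of positive-definite random fields $[\mathbf K]$, obtained from a symmetric random field
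\[
[\mathbf G(\bx)]=[G_0(\bx)]+\sum_{i=1}^m\sqrt{\sigma_i}\,[G_i(\bx)]\,\eta_i,
\qquad \bfeta=[y]^T\boldsymbol\Psi(\bXi),
\]
by a transformation of exponential type or of square type. Here $\boldsymbol\Psi$ consists of $N$ normalized Hermite polynomials in $N_g$ Gaussian variables, and $[y]$ ranges over the Stiefel manifold $[y]^T[y]=[I_m]$. They proved that the parametrized problem is well posed and that suitable Galerkin approximations converge \cite[Propositions 6 and 8--10]{NS}. They left open the rates of sparse and low-rank approximation \cite[Sections 4.3 and 5]{NS}. This paper studies the low-rank question in terms of bounds $b_i\ge\sqrt{\sigma_i}\|G_i\|_\infty$.

For independent parameters, dimension-independent rates go back to Cohen, DeVore and Schwab \cite{CDS}. In the scalar lognormal case, Hoang and Schwab \cite{HS} obtained the $M$-term exponent $1/p-1/2$ when $(ib_i)\in\ell^p$, $p\le1$. The criteria of \cite{BCDM,DNSZ} take advantage of localized supports, and give the exponent $1/p-1$ when only $(b_i)\in\ell^p$, $p<1$, is known. Marcati, Schwab and Zech \cite{MSZ} reached $1/p-1/2$ for $p<2$ under a stronger holomorphy assumption. D\~ung, Hoang and Nguyen \cite{DHN} obtained this exponent for independent gamma variables when $(b_i)\in\ell^p$ has a small $\ell^1$ norm, and gave a Gaussian counterpart. These results use a product measure. In the class of \cite{NS}, the $\eta_i$ are dependent, their law varies with $[y]$, and the coefficient may have no finite moment.

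For compact parameter sets, no probability measure is needed. Cohen and DeVore \cite{CD} bounded Kolmogorov widths under holomorphic maps, and Li and Zhang \cite{LZ} found the optimal exponent. Piecewise Taylor approximations are studied in \cite{BCDGJP,GJ}. The constants in such estimates depend on the compact set. For unbounded parameters, their growth has to be weighed against the tail probabilities.

We assume that $\bb=(b_i)$ is nonincreasing and summable, and we denote by $q$ a bound on the degree of $\boldsymbol\Psi$. We treat the square type representation under an analyticity condition, which we verify for the model of \cite{Soize}, and the exponential type representation with commuting matrices. Under these hypotheses we establish:
\begin{enumerate}
\item[(i)] the Galerkin error bound $CM^{-(1/p-1/2)}$ in the energy norm when $\bb\in\ell^p$ and $p\le2/(q+1)$, with $C$ independent of $m$, $N$, $N_g$ and $[y]$ (Propositions \ref{rates} and \ref{galerkin});
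\item[(ii)] slower uniform rates for more slowly decaying $\bb$, and for chaos expansions of unbounded degree (Proposition \ref{rates});
\item[(iii)] the optimality of the exponent in (i), and the fact that an algebraic rate holds for all these models if and only if $b_i=O(i^{-(q+1)/2})$ (Proposition \ref{threshold}).
\end{enumerate}

For (i) and (ii), we borrow from \cite{CD,BCDGJP} the idea of subdividing the leading variables and using a Taylor expansion on each cell. Our contribution is a quantitative version adapted to the chaos. In case (i), the orthogonality of $[y]$ confines $\bfeta$, with probability at least $1-e^{-t}$, to an ellipsoid that needs only $e^{o(t)}$ cells. A singular value truncation in the energy norm of each cell then gives the exponent known for independent variables. The ingredients are collected in Section \ref{s2}, and the construction is carried out in Section \ref{s3}.

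For (iii), proved in Section \ref{s4}, we multiply a Gaussian field by one random factor of degree $q-1$ and estimate the singular values of the solution. The resulting obstruction applies to every approximation of rank $M$.

As in the works cited above, $M$ counts terms with coefficients in $H^1_0(D)$, before spatial discretization. Our approximations are piecewise polynomial in $\bfeta$. We make no assertion about the summability of Hermite coefficients.

\section{Class of random fields and local properties of the solution}\label{s2}

\subsection{Representations of the random field}

Let $D\subset\RR^d$ be bounded and open, let $V=H_0^1(D)$ with $\|v\|_V=\|\nabla v\|_{L^2}$, and let $f\in V'$. Throughout, $\bb=(b_i)_{i\ge1}$ is positive, nonincreasing and summable. Let $[A_i]$, $i\ge0$, be bounded measurable functions on $D$ with values in the real symmetric $d\times d$ matrices, such that $\|A_i\|_\infty\le b_i$ for $i\ge1$. In \cite{NS}, $[A_0]=[G_0]$ and, up to the order of the terms, $[A_i]=\sqrt{\sigma_i}[G_i]$.

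Let $\cW$ be the space of real sequences with $|\bw|_b=\sum b_i|w_i|<\infty$. For $\bw\in\cW$, set
\[
[G(\bx,\bw)]=[A_0(\bx)]+\sum_{i\ge1}w_i[A_i(\bx)],\qquad
[K]=\frac{1}{1+\varepsilon}[\underline L]^T\big\{\varepsilon[I_d]+K_0([G])\big\}[\underline L].
\]
Here $\varepsilon>0$, and $[\underline L]$ is bounded and measurable with $[\underline L]^T[\underline L]\ge\underline k_0[I_d]$, $\underline k_0>0$. We always assume one of the following.
\begin{itemize}
\item[(E)] \emph{Exponential type.} $K_0([G])=\exp[G]$, and for almost every $\bx$ the matrices $[A_i(\bx)]$, $i\ge0$, commute.
\item[(S)] \emph{Square type.} $K_0([G])=\cL([G])^T\cL([G])$, where $\cL([G])$ is upper triangular, with entries $[G]_{jj'}$ for $j<j'$ and diagonal entries $\sqrt{h([G]_{jj};a_j)}>0$. Each function $\sqrt{h(\cdot;a_j)}$ extends holomorphically, with bounded derivative, to a strip around $\RR$.
\end{itemize}
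We call such data a \emph{model with amplitudes $\bb$}. Case (E) includes scalar fields and fields $[G]$ with deterministic principal axes. Case (S) requires no commutation. It includes the function of \cite{Soize} used in \cite{NS}, namely
\[
h^{\rm APM}(g;a)=2s^2F_a^{-1}(\Phi(g/s)),\qquad a,s>0,
\]
where $F_a$ is the gamma distribution function with shape $a$ and $\Phi$ is the standard normal distribution function.

\begin{lemma}
The function $h^{\rm APM}$ satisfies the condition in {\rm(S)}.
\end{lemma}
\begin{proof}
By scaling, it suffices to consider $\psi(g)=\{F_a^{-1}(\Phi(\sqrt2g))\}^{1/2}$. This real-analytic function is determined by $J_a(\psi(g))=J(g)$, where
\[
J_a(z)=\frac2{\Gamma(a)}\int_z^\infty v^{2a-1}e^{-v^2}dv,\qquad
J(z)=\frac1{\sqrt\pi}\int_z^\infty e^{-v^2}dv .
\]
For real $n$, integration along horizontal half-lines gives $\int_z^\infty v^ne^{-v^2}dv=\frac12z^{n-1}e^{-z^2}(1+o(1))$ as $\operatorname{Re}z\to+\infty$, uniformly for $|\operatorname{Im}z|<4$. Take logarithms and square roots. On a half-strip $\{\operatorname{Re}z>x_0,\ |\operatorname{Im}z|<4\}$ we get $J_a=e^{-P^2}$ and $J=e^{-Q^2}$, where $P$ and $Q$ are holomorphic, real on the real axis, and differ from $z$ by less than $1/2$.

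Let $\operatorname{Re}g>x_0+3$ and $|\operatorname{Im}g|<1$. By Rouch\'e's theorem, $P(z)=Q(g)$ has exactly one root in $|z-g|<2$. This root is simple, satisfies $|z-g|<1$, and is real for real $g$. It extends $\psi$ holomorphically to a right half-strip, with $\psi(g)-g$ bounded.

For small $z>0$ we have $1-J_a(z)=B(z)^{2a}$, where $B$ is holomorphic near $0$, $B(0)=0$ and $B'(0)>0$. Since $1-J(g)=J(-g)$, the formula $\psi(g)=B^{-1}(e^{-Q(-g)^2/(2a)})$ gives a bounded holomorphic extension to a left half-strip. Real analyticity covers the remaining compact interval. Cauchy's estimate then bounds $\psi'$ on a thinner strip.
\end{proof}

\subsection{Local expansion of the solution}

Let $u(\bw)\in V$ solve $-\operatorname{div}([K(\cdot,\bw)]\nabla u)=f$, and put
\[
\|v\|_\bw^2=\int_D\nabla v\cdot[K(\bx,\bw)]\nabla v\,d\bx,\qquad
\alpha=\frac{\underline k_0\,\varepsilon}{1+\varepsilon},\qquad F=\frac{\|f\|_{V'}}{\sqrt\alpha}.
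\]
Then $\|v\|_\bw\ge\sqrt\alpha\|v\|_V$, and the Lax--Milgram theorem gives
\begin{equation}\label{apriori}
\|u(\bw)\|_\bw\le F .
\end{equation}
The next lemma uses the Cauchy estimates of \cite{CDS}. What matters here is that its constants do not depend on the centre of the expansion.

\begin{lemma}\label{taylor}
There is $\delta>0$ with the following property. For every $\bc\in\cW$ there are $t_\bk\in V$ with $\|t_\bk\|_\bc\le2F$ such that, for $|\bw-\bc|_b<\delta$ and $v\in V$,
\[
\|v\|_\bw^2\le\tfrac32\|v\|_\bc^2,\qquad
u(\bw)=\sum_\bk\frac{|\bk|!}{\bk!}\,\zeta^\bk\,t_\bk,\qquad
\zeta_i=\frac{b_i(w_i-c_i)}\delta .
\]
The series converges absolutely, and $u:\cW\to V$ is continuous.
\end{lemma}
\begin{proof}
Allow $\bw$ to be complex, with $|\bw-\bc|_b<\delta_0$. Fix $\bx$ and write $[G]=[G(\bx,\bc)]$ and $[Z]=[G(\bx,\bw)]-[G]$, so that $\|Z\|_F<\delta_0$. For $\xi\in\mathbb C^d$ let $|\xi|_G^2=\xi^*(\varepsilon[I_d]+K_0([G]))\xi$. We claim that, for some $\delta_0$ independent of $\bx$ and $\bc$,
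\begin{equation}\label{relative}
\big|\xi_1^*\{K_0([G]+[Z])-K_0([G])\}\xi_2\big|\le\tfrac12|\xi_1|_G|\xi_2|_G .
\end{equation}
In case (E), one real orthogonal matrix diagonalizes $[G]$ and $[Z]$. Since $|e^{g+z}-e^g|\le(e^{|z|}-1)(\varepsilon+e^g)$, we can take $\delta_0=1/3$.

In case (S), let $L\ge1$ bound the derivatives of the functions $\sqrt{h(\cdot;a_j)}$ on their common strip. Take $\delta_0$ smaller than its half-width and such that $L\delta_0\le\sqrt\varepsilon/5$. The matrix $\cL([G]+[Z])-\cL([G])$ has norm at most $L\delta_0$. Moreover, $|\cL([G])\xi|\le|\xi|_G$ and $\sqrt\varepsilon|\xi|\le|\xi|_G$. Expanding the product gives \eqref{relative} with the constant $2/5+1/25<1/2$.

By \eqref{relative}, the sesquilinear form with coefficient $[K(\cdot,\bw)]$ differs from the inner product of $\|\cdot\|_\bc$ by a form of norm at most $1/2$. This gives the norm comparison. The coefficient is holomorphic in $\bw$ with values in $L^\infty$, because the pointwise Cauchy estimates are uniform in $\bx$. By a Neumann series, $u$ is holomorphic on the ball and $\|u(\bw)\|_\bc\le2F$ there.

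For $\bk\ne0$, apply Cauchy's inequality in the variables with $k_i>0$, on polydiscs whose radii increase to $\delta_0k_i/(|\bk|b_i)$. The coefficient of $(\bw-\bc)^\bk$ has norm at most
\[
2F\,\frac{|\bk|^{|\bk|}}{\prod k_i^{k_i}}\,(\bb/\delta_0)^\bk\le2F\,\frac{|\bk|!}{\bk!}\,(e\bb/\delta_0)^\bk .
\]
Take $\delta=\delta_0/e$. The multinomial formula gives absolute convergence for $\sum|\zeta_i|<1$. The sum equals $u(\bw)$ when $\bw-\bc$ is finitely supported, and in general by truncation and continuity.
\end{proof}

\subsection{Chaos expansions of bounded degree}

For an integer $q\ge1$, let $\cA_q$ be the set of sequences $\bfeta=(\eta_i)_{i\ge1}$ such that each $\eta_i$ lies in the $L^2$-closure of the polynomials of degree at most $q$ in $\bXi$, and
\begin{equation}\label{bessel}
E\Big(\sum_ix_i\eta_i\Big)^2\le\sum_ix_i^2\quad\text{for all finitely supported real }(x_i).
\end{equation}
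Let $\cA_\infty$ be defined by \eqref{bessel} alone. Since $\bb\in\ell^1$, every such sequence belongs to $\cW$ almost surely.

If $\boldsymbol\Psi$ has degree at most $q$, then $[y]^T\boldsymbol\Psi(\bXi)$, completed by zeros, belongs to $\cA_q$ for all $m$, $N$, $N_g$ and all $[y]$ in the Stiefel manifold. Untruncated expansions are included as well.

The following estimate belongs to the known moment theory of Gaussian chaoses \cite{La,ALM}. We derive the form we need by iterating a gradient inequality, as in \cite{AW}.

\begin{lemma}\label{tail}
There is $C_q$, depending only on $q$, such that for $\bfeta\in\cA_q$, nonnegative $\theta\in\ell^1$ and $t\ge2$,
\[
\PP\Big\{\sum_i\theta_i\eta_i^2>C_q\,t^{q-1}\big(t\|\theta\|_{\ell^\infty}+\|\theta\|_{\ell^1}\big)\Big\}\le e^{-t}.
\]
\end{lemma}
\begin{proof}
We use the Maurey--Pisier inequality \cite[Theorem 2.2]{Pi}: for an integrable, locally Lipschitz function $\varphi$ of a standard Gaussian vector and for $t\ge2$,
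\[
\|\varphi-E\varphi\|_{L^t}\le2\sqrt t\,\big\||\nabla\varphi|\big\|_{L^t}.
\]
Suppose first that $P=(\sqrt{\theta_i}\eta_i)_i$ has finitely many components and depends on finitely many Gaussian variables. For $0\le j\le q$ let
\[
\varphi_j(\xi)=\sup_{|h_1|,\ldots,|h_j|\le1}\big|D^jP(\xi)(h_1,\ldots,h_j)\big| .
\]
Then $|\nabla\varphi_j|\le\varphi_{j+1}$ almost everywhere for $j<q$, and $\varphi_q$ is constant. A scalar polynomial $Q$ with Hermite components $Q_0,\ldots,Q_q$ satisfies
\[
E\|D^jQ\|_{\rm HS}^2=\sum_\ell(\ell)_j\,EQ_\ell^2\le q!\,EQ^2 .
\]
Summing over the components of $P$ gives $E\varphi_j^2\le q!\|\theta\|_{\ell^1}$. Applying the same bound to $Q=x\cdot P$ with $|x|=1$, and using \eqref{bessel}, gives $\varphi_q^2\le q!\|\theta\|_{\ell^\infty}$. After $q$ applications of the gradient inequality,
\[
\|\varphi_0\|_{L^t}\le\sqrt{q!}\,\Big(\|\theta\|_{\ell^1}^{1/2}\sum_{j<q}(2\sqrt t)^j+\|\theta\|_{\ell^\infty}^{1/2}(2\sqrt t)^q\Big).
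\]
Truncation and conditional expectation with respect to $\Xi_0,\ldots,\Xi_n$ preserve $\cA_q$. By Fatou's lemma, this bound therefore holds in general. Markov's inequality at the level $e\|\varphi_0\|_{L^t}$ completes the proof.
\end{proof}

\begin{rem}
The orthogonality of $[y]$ is used here. If only $E\eta_i^2\le1$ were known, all the $\eta_i$ could equal $H_q(\Xi_0)$, and the level in Lemma \ref{tail} would have to be of order $t^q\|\theta\|_{\ell^1}$.
\end{rem}

\section{Approximation of the stochastic elliptic boundary value problem}\label{s3}

An \emph{$M$-term surrogate} is a map
\begin{equation}\label{surrogate}
\tilde u(\bw)=\sum_{j=1}^Mv_j\,\phi_j(\bw),\qquad v_j\in V,
\end{equation}
in which each $\phi_j$ is a polynomial in finitely many $w_i$ multiplied by the indicator of a bounded Borel subset of $\cW$. For $M=0$ it is zero. For $1\le q\le\infty$ we define
\[
e_M(q)=\inf_{\tilde u}\ \sup_{\bfeta\in\cA_q}\big(E\|u(\bfeta)-\tilde u(\bfeta)\|_{\bfeta}^2\big)^{1/2}.
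\]
Thus one surrogate must serve all the laws in the class. In this section, $0<p\le1$ and $r=1/p-1/2$.

\subsection{Low-rank approximation near a point}

\begin{lemma}\label{local}
Let $0<\theta_i\le1/2$, $2\sum\theta_i\le\kappa<\infty$ and $\lambda_i=\theta_i^{2r}/\kappa$. For $\bc\in\cW$, with $\zeta$ as in Lemma \ref{taylor}, let
\[
\cB(\bc)=\Big\{\bw\in\cW:\ \sum_i\zeta_i^2/\lambda_i\le\tfrac12\Big\}.
\]
For every $M\ge0$ there is an $M$-term surrogate such that
\[
\|u(\bw)-\tilde u(\bw)\|_\bw\le7F\Big(\frac{4e^\kappa}{M+1}\Big)^r\qquad\text{for all }\bw\in\cB(\bc).
\]
\end{lemma}
\begin{proof}
Since $2r\ge1$, we have $\sum\lambda_i\le1/2$. Hence $\sum|\zeta_i|\le1/2$ on $\cB(\bc)$, so this set is bounded and Lemma \ref{taylor} applies on it. Put
\[
\omega_\bk=\frac{|\bk|!}{\bk!}\lambda^\bk,\qquad P_\bk(\bw)=\omega_\bk^{-1/2}\,\frac{|\bk|!}{\bk!}\zeta^\bk .
\]
The multinomial formula gives $\sum\omega_\bk\le2$, and $\sum P_\bk(\bw)^2\le2$ on $\cB(\bc)$. There we have $u(\bw)=\cS(P_\bk(\bw))_\bk$, where $\cS:\ell^2\to(V,\|\cdot\|_\bc)$ is the Hilbert--Schmidt operator with columns $\sqrt{\omega_\bk}\,t_\bk$.

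Let $a=1/(2r)\le1$. Then
\[
\omega_\bk^a=\Big(\frac{|\bk|!}{\bk!}(\theta/\kappa)^\bk\Big)^a\big(\theta^\bk\big)^{1-a}.
\]
The sums over $\bk$ of the two expressions in parentheses are at most $2$ and $\prod(1-\theta_i)^{-1}\le e^\kappa$, respectively. By H\"older's inequality, $\Omega:=\sum\omega_\bk^a\le2e^\kappa$.

Let $l=\lfloor M/2\rfloor$, and remove from $\cS$ the $l$ columns with the largest $\omega_\bk$. Each remaining $\omega_\bk$ is at most $(\Omega/(l+1))^{2r}$, so their sum is at most $\Omega^{2r}(l+1)^{1-2r}$. The squared Hilbert--Schmidt norm of the remaining operator is at most $4F^2$ times this sum. Its $(l+1)$th singular value is therefore at most
\[
\tau=2F\big(\Omega/(l+1)\big)^r .
\]
Consequently $\|\cS-\cS_M\|\le\tau$ for some $\cS_M$ of rank at most $2l\le M$.

Choose a projector $\Pi$ onto finitely many coordinates with $\|\cS-\cS\Pi\|\le\tau$. Define $\tilde u=\cS_M\Pi(P_\bk)_\bk$ on $\cB(\bc)$, and $\tilde u=0$ elsewhere. This is an $M$-term surrogate. On $\cB(\bc)$ its error in $\|\cdot\|_\bw$ is at most $\sqrt{3/2}\cdot\sqrt2\cdot2\tau$. It remains to use $4\sqrt3<7$ and $l+1\ge(M+1)/2$.
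\end{proof}

\subsection{Approximation on an ellipsoid}

Assume $\bb\in\ell^p$, and let $\mu=2^{-1-1/p}\delta$. For $\beta>0$ define
\[
\theta_i=\tfrac12\min\{1,(b_i/\beta)^p\},\qquad
\kappa=\kappa(\beta)=\sum_i\log_2\big(1+(b_i/\beta)^p\big),
\]
\[
\cE_\beta=\Big\{\bw\in\cW:\ \sum_i\theta_iw_i^2\le\frac{\mu^2}{\beta^2\kappa}\Big\}.
\]
Since $\min(1,x)\le\log_2(1+x)$ for $x\ge0$, we have $2\sum\theta_i\le\kappa$. Each term of $\beta^p\kappa(\beta)$ tends to zero with $\beta$ and is at most $b_i^p/\log2$. Dominated convergence gives
\begin{equation}\label{kappa}
\kappa(\beta)=o(\beta^{-p})\qquad(\beta\to0).
\end{equation}

\begin{proposition}\label{ellipsoid}
Let $\bb\in\ell^p$. For all $\beta>0$ and $M\ge0$ there is an $M$-term surrogate, vanishing outside $\cE_\beta$, such that
\[
\|u(\bw)-\tilde u(\bw)\|_\bw\le7F\Big(\frac{4e^{5\kappa/p}}{M+1}\Big)^r\qquad\text{for all }\bw\in\cE_\beta .
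\]
\end{proposition}
\begin{proof}
Let $I=\{i:b_i>\beta\}$. The definition of $\kappa$ gives $|I|\le\kappa$ and $\prod_{i\in I}(b_i/\beta)\le2^{\kappa/p}$. For $\bw\in\cE_\beta$ and $i\in I$, round $\kappa b_iw_i/\mu$ towards zero to an integer $j_i$. Set $c_i=\mu j_i/(\kappa b_i)$ for $i\in I$, and $c_i=0$ otherwise. The points with the same centre $\bc$ form a Borel set, called a cell.

Each cell is contained in $\cB(\bc)$. Indeed, for $i\in I$ we have $|\zeta_i|\le\mu/(\kappa\delta)$ and $1/\lambda_i=4^r\kappa$. For $i\notin I$ we have $b_i^2/\lambda_i=4^{1/p}\kappa\beta^2\theta_i$. Thus
\[
\sum_{i\in I}\frac{\zeta_i^2}{\lambda_i}\le\frac{4^r\mu^2}{\delta^2}\le\frac14,\qquad
\sum_{i\notin I}\frac{\zeta_i^2}{\lambda_i}\le\frac{4^{1/p}\mu^2}{\delta^2}=\frac14 .
\]

Since $|c_i|\le|w_i|$ and $\theta_i=1/2$ on $I$, the integers satisfy $\sum_{i\in I}(j_i\beta/b_i)^2\le2\kappa$. The number $Q$ of cells therefore satisfies
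\[
Q\le e^{2\kappa}\prod_{i\in I}\sum_{j\in\mathbb Z}e^{-(j\beta/b_i)^2}
\le e^{2\kappa}\prod_{i\in I}\Big(1+\sqrt\pi\,\frac{b_i}\beta\Big)
\le e^{2\kappa}\,3^\kappa\,2^{\kappa/p}\le e^{4\kappa/p}.
\]
On each cell, use the restriction of the surrogate of Lemma \ref{local} with $\lfloor M/Q\rfloor$ terms. The estimate follows from $\lfloor M/Q\rfloor+1\ge(M+1)/Q$.
\end{proof}

\subsection{Convergence rates}

By Lemma \ref{tail}, for $t\ge2$ and every $\bfeta\in\cA_q$,
\begin{equation}\label{criterion}
C_q\,t^{q-1}(t+\kappa)\,\kappa\,\beta^2\le\mu^2\quad\Longrightarrow\quad\PP\{\bfeta\notin\cE_\beta\}\le e^{-t}.
\end{equation}
Combining this with Proposition \ref{ellipsoid} gives our first main result.

\begin{proposition}\label{rates}
Consider a model of type {\rm(E)} or {\rm(S)} with amplitudes $\bb$.
\begin{enumerate}
\item[(i)] Let $1\le q<\infty$ and $\bb\in\ell^p$ with $0<p\le2/(q+1)$. Then
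\[
e_M(q)\le CM^{-(1/p-1/2)},\qquad M\ge1.
\]
More precisely, there are $M$-term surrogates $\tilde u_M$ and a Borel function $\Lambda:\cW\to[0,\infty]$ such that, for all $M\ge1$, $\bw\in\cW$ and $k\ge1$,
\[
\|u(\bw)-\tilde u_M(\bw)\|_\bw\le\Lambda(\bw)\,M^{-(1/p-1/2)},\qquad
\sup_{\bfeta\in\cA_q}E\Lambda(\bfeta)^k<\infty .
\]
\item[(ii)] Let $2\le q<\infty$ and $b_i=O(i^{-s})$ with $1<s\le(q+1)/2$. Then
\[
e_M(q)\le C\exp\big(-c(\log M)^{2(s-1)/(q-1)}\big).
\]
In particular, the rate is algebraic when $s=(q+1)/2$.
\item[(iii)] If $\bb\in\ell^p$ with $0<p\le1$, then $e_M(\infty)=o\big((\log M)^{1-1/p}\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For integers $t$, let $\beta_t=t^{-(q+1)/2}$ and $\kappa_t=\kappa(\beta_t)$. By \eqref{kappa} and $p(q+1)\le2$, we have $\kappa_t=o(t)$. The left side of the condition in \eqref{criterion} equals $C_q(1+\kappa_t/t)\kappa_t/t$, which tends to zero. So there is $t_0\ge2$ such that $\PP\{\bfeta\notin\cE_{\beta_t}\}\le e^{-t}$ for all $t\ge t_0$ and $\bfeta\in\cA_q$. The sets
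\[
\mathcal D_t=\cE_{\beta_t}\setminus\bigcup_{t_0\le t'<t}\cE_{\beta_{t'}},\qquad t\ge t_0,
\]
are disjoint. Their union contains $\bfeta$ almost surely, and $\PP\{\bfeta\in\mathcal D_t\}\le e^{t_0-t}$.

On $\mathcal D_t$, use the surrogate of Proposition \ref{ellipsoid} with $\lfloor M/t^2\rfloor$ terms. The total number of terms is at most $M$. The pointwise estimate holds with
\[
\Lambda=7F\big(4t^2e^{5\kappa_t/p}\big)^r\quad\text{on }\mathcal D_t,
\]
and $\Lambda=\infty$ outside these sets. Finally,
\[
E\Lambda(\bfeta)^k\le(7F)^k\sum_{t\ge t_0}\big(4t^2e^{5\kappa_t/p}\big)^{rk}e^{t_0-t}.
\]
This series does not depend on $\bfeta$, and it converges because $\kappa_t=o(t)$.

(ii) Let $b_i\le Bi^{-s}$. Use $p=1$ and $\beta=k^{-s}$, where $k\ge1$ is real. Then
\[
\kappa\le k\int_0^\infty\log_2(1+Bx^{-s})\,dx=:C_1k .
\]
Take $t=c_1k^{2(s-1)/(q-1)}$ with $c_1\le1$, so that $t\le k$. The left side of the condition in \eqref{criterion} is at most $C_qc_1^{q-1}(1+C_1)C_1$. Fix $c_1$ so that this is at most $\mu^2$.

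For large $M$ choose $k=\log M/(10C_1)$. Then $t\ge2$, and the error in Proposition \ref{ellipsoid} is at most $14FM^{-1/4}$ on $\cE_\beta$. Outside $\cE_\beta$ it is at most $F$, by \eqref{apriori}. Hence $e_M(q)\le14FM^{-1/4}+Fe^{-t/2}$, which proves (ii).

(iii) Take $\beta=(\log M)^{-1/p}$, so that $\kappa=o(\log M)$. The error on $\cE_\beta$ is at most $M^{-r+o(1)}$. Since $E\eta_i^2\le1$, Markov's inequality gives $\PP\{\bfeta\notin\cE_\beta\}\le(\beta\kappa/\mu)^2$. The complement of $\cE_\beta$ thus contributes at most $F\beta\kappa/\mu=o((\log M)^{1-1/p})$.
\end{proof}

\subsection{Galerkin approximation}

We return to the parametrized problem of \cite[Section 4]{NS}. Let $\bz\mapsto[y(\bz)]$ be a measurable map from $\RR^\nu$ to the Stiefel manifold. Let $\mathbf Z$ be independent of $\bXi$, with an arbitrary law $\Gamma_\nu$. Put $\bfeta=[y(\mathbf Z)]^T\boldsymbol\Psi(\bXi)$, completed by zeros, and $U=u(\bfeta)$.

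The spaces $X$, $X^{(\mathbf C)}$ and $X^{(\gamma)}$ of \cite{NS} have squared norms $E\|v\|_V^2$, $E\|v\|_{\bfeta}^2$ and $E(\gamma\|v\|_V^2)$, respectively. Here $\gamma$ is a random upper bound for the coefficient, and it is bounded wherever $|\bfeta|_b$ is bounded. Let $a(\cdot,\cdot)$ be the inner product of $X^{(\mathbf C)}$. With a surrogate \eqref{surrogate} we associate the space
\[
X_M=\operatorname{span}\{v_j\otimes\phi_j(\bfeta):1\le j\le M\}
\]
and the Galerkin solution $U_M\in X_M$, defined by $a(U_M,v)=E\langle f,v\rangle$ for all $v\in X_M$.

\begin{proposition}\label{galerkin}
Consider a model of type {\rm(E)} or {\rm(S)}. Let $\boldsymbol\Psi$ have degree at most $q$, and let $\bb\in\ell^p$ with $0<p\le2/(q+1)$. For the surrogates of Proposition \ref{rates}(i), we have $X_M\subset X^{(\gamma)}$, $\dim X_M\le M$ and
\[
\sqrt\alpha\,\|U-U_M\|_X\le\|U-U_M\|_{X^{(\mathbf C)}}\le CM^{-(1/p-1/2)}.
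\]
The functions $v_j$ and $\phi_j$ and the constant $C$ are independent of $m$, $N$, $N_g$, $[y(\cdot)]$ and $\Gamma_\nu$. Under their respective hypotheses, the bounds in Proposition \ref{rates}(ii) and (iii) carry over in the same way.
\end{proposition}
\begin{proof}
Each $\phi_j$ is bounded and has bounded support in $\cW$, so $X_M\subset X^{(\gamma)}\subset X^{(\mathbf C)}$. By \eqref{apriori}, $U\in X^{(\mathbf C)}$. Taking expectations in the equation for $U$ gives $a(U,v)=E\langle f,v\rangle$ on $X_M$. Hence $U_M$ is the orthogonal projection of $U$ onto $X_M$ in $X^{(\mathbf C)}$, and
\[
\|U-U_M\|_{X^{(\mathbf C)}}^2\le E\|u(\bfeta)-\tilde u_M(\bfeta)\|_{\bfeta}^2 .
\]
For each fixed value of $\mathbf Z$, the sequence $\bfeta$ belongs to $\cA_q$. Apply Proposition \ref{rates} and integrate with respect to $\Gamma_\nu$.
\end{proof}

\begin{rem}
The estimate also holds in the larger tensor product space $\operatorname{span}\{v_j\}\otimes\operatorname{span}\{\phi_j(\bfeta)\}$, which has the form used in \cite{NS}. No integrability of $\gamma$ is needed. For example, the coefficient may contain the factor $\exp H_3(\Xi_0)$, which has no finite moment of positive order.
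\end{rem}

\subsection{Consequence for the identification}

Assume the hypotheses of Proposition \ref{galerkin}. For fixed $\bw$, let $u_M(\bw)$ be the Galerkin solution in $\operatorname{span}\{v_j\}$. Its energy error is at most that of $\tilde u_M(\bw)$, so its root mean square error is $O(M^{-r})$ uniformly in $\bz$.

Suppose, for instance, that the data are a fixed finite set of independent observations $\mathbf u^l$ of $\mathcal OU$, where $\mathcal O$ is a bounded linear map from $V$ to a Euclidean space. Let them be perturbed by additive Gaussian noise with density $\rho$. The likelihood of $\bz$ is
\[
\prod_lE\,\rho\big(\mathbf u^l-\mathcal Ou([y(\bz)]^T\boldsymbol\Psi(\bXi))\big).
\]
By \eqref{apriori}, each factor is bounded below uniformly in $\bz$, and $\rho$ is Lipschitz. Replacing $u$ by $u_M$ therefore changes the likelihood by a relative error $O(M^{-r})$, uniformly on the Stiefel manifold. As long as the $[A_i]$ are kept, one reduced space can serve both the maximum likelihood step and the Bayesian step of \cite[Section 3.3]{NS}.

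\section{Lower bounds and threshold for algebraic convergence}\label{s4}

\subsection{A one-dimensional problem}

Fix $1\le q<\infty$ and $\bb$. Let $D=(-1,1)$, $f=1$, $\underline L=1$ and $A_0=0$. For $i\ge1$ set
\begin{equation}\label{example}
A_i=b_iR_i,\qquad R_i(x)=\operatorname{sign}\sin(2^{i+1}\pi|x|),\qquad\eta_i=H_{q-1}(\Xi_0)\,\Xi_i .
\end{equation}
The $R_i$ are orthogonal on $D$, and they are independent symmetric signs on $(1/2,1)$ with the measure $2\,dx$. The $\eta_i$ are distinct normalized Hermite polynomials of degree $q$. Thus $\bfeta\in\cA_q$, and $G=\sum b_iR_i\eta_i$ is a Karhunen--Lo\`eve expansion. We take either
\begin{equation}\label{two}
K_0(g)=e^g\qquad\text{or}\qquad K_0(g)=h(g)=\tfrac14\big(g+\sqrt{g^2+4\varepsilon}\big)^2 .
\end{equation}
These models satisfy (E) and (S), respectively. As required in \cite{NS}, $h$ increases from $0$ to $\infty$ and has at most quadratic growth.

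Write $\varphi(g)=(1+\varepsilon)/(\varepsilon+K_0(g))$. Since $G$ is even, the solution satisfies
\begin{equation}\label{flux}
U'(x)=-x\,\varphi(G(x)).
\end{equation}
With $g_0=\log\varepsilon$ in the first model and $g_0=0$ in the second, $\varphi(g_0+g)$ equals
\[
\frac{1+\varepsilon}{2\varepsilon}\Big(1-\tanh\frac g2\Big)\qquad\text{or}\qquad
\frac{1+\varepsilon}{2\varepsilon}\Big(1-\frac g{\sqrt{g^2+4\varepsilon}}\Big).
\]
In both cases $\varphi'<0$, and
\begin{equation}\label{derivatives}
\sup_\RR|\varphi^{(j)}|\le C^{j+1}j!\quad(j\ge0),\qquad|\varphi^{(j)}(g_0)|\ge c^jj!\quad(j\text{ odd}).
\end{equation}
The upper bound holds because $\varphi$ is bounded and holomorphic on a strip. The lower bound follows from $\tanh(g/2)=\sum_{k\ge0}4g/(g^2+(2k+1)^2\pi^2)$ in the first case, and from the binomial series in the second.

Let $S=\|\bb\|_{\ell^2}|H_{q-1}(\Xi_0)|$, let $Y$ be a standard Gaussian variable independent of $S$, and put
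\[
\mu_\ell=E\Big\{\big(E\{\varphi(SY)H_\ell(Y)\mid S\}\big)^2\Big\},\qquad\ell\ge0 .
\]
Then $\sum\mu_\ell\le\sup_\RR\varphi^2$. Also $\mu_1>0$, because $\varphi'<0$ and $S>0$ almost surely.

\begin{lemma}\label{hermite}
There are $c,C>0$ such that $\sum_{\ell\ge L}\mu_\ell\ge c\exp(-CL^{1/(q+1)})$ for all $L\ge1$.
\end{lemma}
\begin{proof}
Differentiating the Hermite expansion in $Y$ gives
\[
m_j:=\sum_\ell(\ell)_j\,\mu_\ell=E\big\{S^{2j}\varphi^{(j)}(SY)^2\big\}.
\]
Gaussian moment bounds give $ES^{2j}\le(Cj^{q-1})^j$. By \eqref{derivatives},
\begin{equation}\label{mupper}
m_j\le(C_1j^{q+1})^j,\qquad j\ge1 .
\end{equation}

Let $j$ be large and odd. By \eqref{derivatives} and the mean value theorem, $|\varphi^{(j)}|\ge c^jj!/2$ on a subinterval of $[g_0-1,g_0+1]$ of length at least $e^{-Cj}$. The event $\sqrt j\le\Xi_0\le\sqrt j+1$ has probability at least $e^{-Cj}$. On this event, $S$ lies between two positive multiples of $j^{(q-1)/2}$, so the conditional density of $SY$ on that interval is at least $cj^{-(q-1)/2}$. Using $j!\ge(j/e)^j$, we obtain
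\begin{equation}\label{mlower}
m_j\ge(c_1j^{q+1})^j .
\end{equation}

Put $L_j=c_1j^{q+1}/2$. For large odd $j$, the terms with $\ell<L_j$ contribute at most $L_j^j\sup\varphi^2\le m_j/2$ to $m_j$. Moreover $L_j\ge4j$, so $(\ell)_j^2\le4^j(\ell)_{2j}$ for $\ell\ge L_j$. As in the Paley--Zygmund argument, the Cauchy--Schwarz inequality gives
\[
(m_j/2)^2\le4^j\,m_{2j}\sum_{\ell\ge L_j}\mu_\ell .
\]
By \eqref{mupper} and \eqref{mlower}, the last sum is at least $e^{-Cj}$. Given $L$, choose the smallest sufficiently large odd $j$ with $L_j\ge L$.
\end{proof}

\subsection{Lower bounds for low-rank approximations}

Define
\[
d_M=\inf_{V_M\subset V,\ \dim V_M\le M}\big(E\operatorname{dist}_V(U,V_M)^2\big)^{1/2}.
\]
This is a lower bound for the error in $X$ of every sum of $M$ elementary tensors. In particular, it applies to every $M$-term chaos expansion, in any basis, and $\sqrt\alpha\,d_M\le e_M(q)$.

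The next proof expands a kernel by Mehler's formula, a device also used for kernels of random neural networks \cite{DFS}.

\begin{proposition}\label{lower}
For each of the two models \eqref{example}--\eqref{two}, there are $c,C>0$ such that, for all integers $M,k\ge1$,
\begin{align}
d_M&\ge c\Big(\sum_{i>M}b_i^2\Big)^{1/2},\label{low1}\\
d_M&\ge c\exp\big(-Cb_k^{-2/(q+1)}\big)\qquad\text{if }4M\le e^{k/2}.\label{low2}
\end{align}
\end{proposition}
\begin{proof}
Let $\mathcal H=L^2((1/2,1),2\,dx)$. The map $v\mapsto-v'/x$ from $V$ to $\mathcal H$ has norm at most $\sqrt8$. By \eqref{flux},
\[
8d_M^2\ge\inf_\Pi E\|(I-\Pi)\varphi(G)\|_{\mathcal H}^2 ,
\]
where $\Pi$ ranges over the orthogonal projectors of rank at most $M$.

Put $\pi_i=b_i^2/\|\bb\|_{\ell^2}^2$. Conditionally on $\Xi_0$, the field $G$ is centred Gaussian, with variance $S^2$ and correlation $\chi(x,x')=\sum\pi_iR_i(x)R_i(x')$. Mehler's formula gives
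\[
E\{\varphi(G(x))\varphi(G(x'))\}=\sum_{\ell\ge0}\mu_\ell\,\chi(x,x')^\ell .
\]
Let $T_\ell$ be the operator on $\mathcal H$ with kernel $\chi^\ell$. It is a convex combination of the rank-one projectors onto the functions $R_{i_1}\cdots R_{i_\ell}$, so it is positive with trace one. Hence
\begin{equation}\label{trace}
E\|(I-\Pi)\varphi(G)\|_{\mathcal H}^2=\sum_{\ell\ge0}\mu_\ell\big(1-\operatorname{tr}(\Pi T_\ell)\big),
\end{equation}
and all terms are nonnegative. The nonzero eigenvalues of $T_1$ are the $\pi_i$. The term $\ell=1$ is thus at least $\mu_1\sum_{i>M}\pi_i$, which proves \eqref{low1}.

For almost every $x$, the function $\chi(x,\cdot)$ has the distribution of $W=\sum\pi_is_i$, where the $s_i$ are independent symmetric signs. For $\ell\ge1$, Schur's test, symmetry and the inequality $\max(W,0)\le e^{W-1}$ give
\[
\|T_\ell\|\le E|W|^\ell\le2Ee^{\ell(W-1)}=2\prod_i\frac{1+e^{-2\ell\pi_i}}2 .
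\]
If $\ell\ge1/\pi_k$, each of the first $k$ factors is at most $(1+e^{-2})/2<e^{-1/2}$. Then $\operatorname{tr}(\Pi T_\ell)\le2Me^{-k/2}\le1/2$. By \eqref{trace},
\[
16\,d_M^2\ge\sum_{\ell\ge1/\pi_k}\mu_\ell ,
\]
and Lemma \ref{hermite} gives \eqref{low2}.
\end{proof}

\subsection{Necessary and sufficient condition}

We can now prove the second main result.

\begin{proposition}\label{threshold}
Let $1\le q<\infty$, and let $\bb$ be positive, nonincreasing and summable. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $b_i=O(i^{-(q+1)/2})$.
\item[(b)] For every model of type {\rm(E)} or {\rm(S)} with amplitudes $\bb$, there is $\sigma>0$ such that $e_M(q)=O(M^{-\sigma})$.
\item[(c)] For at least one of the two models \eqref{example}--\eqref{two}, there is $\sigma>0$ such that $d_M=O(M^{-\sigma})$.
\end{enumerate}
Moreover, Proposition \ref{rates}(i) is sharp for both types of representation. Its exponent $1/p-1/2$ cannot be increased. If $2/(q+1)<p\le1$, the condition $\bb\in\ell^p$ guarantees no algebraic rate.
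\end{proposition}
\begin{proof}
Statement (a) implies (b) by Proposition \ref{rates}(ii) if $q\ge2$, and by Proposition \ref{rates}(i) with $p=1$ if $q=1$. Statement (b) implies (c) because $\sqrt\alpha\,d_M\le e_M(q)$.

Assume (c), and use \eqref{low2} with $M=\lfloor e^{k/2}/4\rfloor$. For large $k$,
\[
c\exp\big(-Cb_k^{-2/(q+1)}\big)\le C'e^{-\sigma k/2}.
\]
Thus $b_k^{-2/(q+1)}\ge c'k$ for large $k$, which is (a).

For the last assertions, take $b_i=i^{-s}$ with $s>1/p$, so that $\bb\in\ell^p$. By \eqref{low1}, $d_M\ge cM^{-(s-1/2)}$, and $s$ may be arbitrarily close to $1/p$. If $p>2/(q+1)$, choose also $s<(q+1)/2$. Then (a) fails, so neither model has an algebraic rate.
\end{proof}

\begin{rem}
The obstruction applies to the finite expansions of \cite{NS} as well. Truncating \eqref{example} after $m$ terms corresponds to $N=m$, $N_g=m+1$ and $[y]=[I_m]$. By the continuity of $u$ and \eqref{apriori}, the truncated solutions converge to $U$ in $X$. Their best rank-$M$ errors therefore converge to $d_M$. If (a) fails, no algebraic bound can hold uniformly in $m$.
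\end{rem}

\section{Conclusion}

For the representations (E) and (S), the qualitative Galerkin convergence of \cite{NS} has been replaced by estimates that are uniform in the stochastic dimension and over the Stiefel manifold. When $\bb\in\ell^p$ and $p(q+1)\le2$, the optimal exponent is $1/p-1/2$, whatever the dependence between the Karhunen--Lo\`eve variables. Among nonincreasing summable amplitudes, $b_i=O(i^{-(q+1)/2})$ is the exact condition for algebraic convergence throughout the class. This is a worst-case statement, and particular laws or spatial structures may converge faster.

Some questions are not settled here. For $b_i=i^{-s}$ with $1<s<(q+1)/2$, the errors $e_M(q)$ and $d_M$ of the two examples satisfy an upper and a lower bound of the form $C\exp(-c(\log M)^\vartheta)$. The respective exponents $\vartheta=2(s-1)/(q-1)$ and $\vartheta=2s/(q+1)$ do not match. The upper bounds do not cover exponentials of noncommuting matrices, or square type representations without the analyticity condition. We have not analysed the cost of computing the approximation spaces.

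\end{document}
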